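\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,parskip,hyperref}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tv}[2]{\left\lVert #1-#2\right\rVert_{\mathrm{TV}}}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\Mix}{Mix}
\DeclareMathOperator{\Fill}{fill}

\begin{document}
\title{A Sharp de Finetti Theorem for Gibbs-Dependent Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kontorovich, Sadigurschi and Stemmer measured the correlations in a sample by its \emph{Gibbs dependence} $\psi$, and showed that private algorithms generalize up to an additional error of $O(\psi)$. An easy way to create such dependence is to perturb the population at random, by at most $\psi$ in total variation, and then sample i.i.d. We ask whether there is any other way.

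We show that on random subsamples there is not. If $n$ observations have common marginal $P$ and Gibbs dependence $\psi$, then $m\ll\sqrt{n/\psi}$ randomly chosen observations are close in law to i.i.d.\ draws from a random distribution within distance $\psi$ of $P$. The radius suffers no loss, the threshold is optimal, and nothing depends on the size of the domain. Earlier de Finetti theorems with constraints, and reductions from adaptive to oblivious contamination, do depend on it. As a consequence, guarantees for arbitrary i.i.d.\ procedures extend to Gibbs-dependent data. By duality, we also obtain a tight reduction from finding a distinguishing statistical query to tolerant testing.
\end{abstract}

\section{Introduction}

A conclusion drawn from data is only as reliable as the sampling model used to justify it. Two assumptions of the classical model often fail: that the questions are fixed before the data is seen, and that the observations are independent. The theory of adaptive data analysis \citep{DFHPRR,BNSSSU} removes the first. There, a mechanism holds a sample and must estimate the population values of queries that an analyst chooses in light of earlier answers.

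\citet{KSS} relaxed the second assumption as well, using the following quantity.

\begin{definition}[\citealp{KSS}]
Let $\mu$ be a probability measure on $\X^n$ with marginals $\mu_1,\dots,\mu_n$, and put $\psi_i(x)=\tv{\mu_i}{\mu_i(\cdot\mid x^{-i})}$, where $x^{-i}$ is $x$ without its $i$th coordinate. The measure $\mu$ has \emph{$\psi$-Gibbs dependence} if $\frac1n\sum_i\psi_i(x)\le\psi$ for every $x$.
\end{definition}

The role of the population is played by $\bar\mu=\frac1n\sum_i\mu_i$. They proved that differentially private mechanisms for statistical queries keep their i.i.d.\ guarantees, up to an additional error of $2\psi$. To show that an error of order $\psi$ can occur, they drew a uniform point $x^*\in[0,1]$ and then sampled i.i.d.\ from $(1-\psi)U[0,1]+\psi\delta_{x^*}$.

That example is correlated in a very mild sense. Nature contaminates the population once, and everything afterwards is independent. The definition appears to allow much more: Markov random fields on any graph, negative correlations, and observations that carry descriptions of other observations. This suggests a structural question.

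\begin{quote}
\emph{Is Gibbs dependence anything more than i.i.d.\ sampling from a randomly contaminated population?}
\end{quote}

\subsection{Our Contributions}

We determine the subsample size up to which the answer is no.

\subsubsection{The Structure of Gibbs Dependence}

Let $\mu^{(m)}$ be the law of $(X_{I_1},\dots,X_{I_m})$, where $X\sim\mu$ and $I_1,\dots,I_m$ are drawn uniformly without replacement from $[n]$, independently of $X$.

\begin{definition}
$\Mix_m(P,r)$ is the set of laws $\E[Q^{\otimes m}]$, where $Q$ is a random probability measure on $\X$ with $\tv QP\le r$ almost surely.
\end{definition}

\begin{example}
Under a law in $\Mix_m(P,\psi)$, the distribution of one coordinate given the others is a posterior mean of $Q$, so it is within $\psi$ of $P$. Hence every such law with marginal $P$ has $\psi$-Gibbs dependence.
\end{example}

Our main result is a converse. It holds on every standard Borel space $\X$.

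\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $\psi,\eps\in(0,1]$, let $\mu$ have $\psi$-Gibbs dependence, and let $m\ge\psi^{-1}\ln(2/\eps)$.
\begin{enumerate}
\item If the marginals of $\mu$ are equal and $n\ge C\psi m^2/\eps^2$, then $\mu^{(m)}$ is within total variation distance $\eps$ of a law in $\Mix_m(\bar\mu,\psi)$. If moreover $\psi_i(x)\le\psi$ for all $i$ and $x$, the same holds in Hellinger distance.
\item For arbitrary marginals and any $\eta\in(0,1]$, if $n\ge C(1+\psi/\eta)m^2/\eps^2$, then $\mu^{(m)}$ is within $\eps$ of a law in $\Mix_m(\bar\mu,\psi+\eta)$ in both distances.
\end{enumerate}
\end{theorem}

The lower bound on $m$ is mild. For equal marginals and $m\le\eps/\psi$, a union bound already compares $\mu^{(m)}$ with $\bar\mu^{\otimes m}$. Intermediate values of $m$ are covered by discarding coordinates from a larger subsample. Both quadratic bounds are optimal, even if a much larger radius is allowed.

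\begin{theorem}\label{thm:lower}
Let $\psi\in(0,1/4]$ and $2\le m\le n$. There is a measure $\mu$ with equal marginals and $\psi_i(x)\le\psi$ for all $i,x$, such that every $\nu\in\Mix_m(\bar\mu,1/4)$ satisfies
\[
\tv{\mu^{(m)}}{\nu}\ \ge\ H^2(\mu^{(m)},\nu)\ \ge\ 1-\exp\Big(-\frac{\psi m^2}{1152\,n}\Big),
\]
where $H$ is the Hellinger distance. There is also a product measure, with unequal marginals, for which this holds with $m^2$ in place of $\psi m^2$.
\end{theorem}

Thus the Hellinger statement in part~1 of Theorem~\ref{thm:main} is tight in $\psi$, $m$ and $\eps$ simultaneously. In total variation it is tight for each small constant $\eps$. We do not know the optimal dependence on $\eps$ there, nor whether the slack $\eta$ in part~2 can be removed.

It follows that any procedure that uses $m$ i.i.d.\ samples and tolerates $\psi$-contamination of the population also works under $\psi$-Gibbs dependence with equal marginals. One runs it on a random subsample of $O(\psi m^2)$ observations. No privacy or other stability is needed. Section~\ref{sec:ada} spells this out for adaptive data analysis.

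\subsubsection{From Tests to Queries}

Our second result concerns i.i.d.\ data. Suppose that $m$ samples suffice to tell that a population is more than $\psi$ away from a model $P$. How many are needed to write down a statistical query that exhibits the discrepancy?

\begin{theorem}\label{thm:witness}
Let $P$ be a distribution on a finite set $\X$, let $\mathcal D$ be a family of distributions on $\X$, let $\psi,\eps\in(0,1)$, and let $m\ge1/\psi$. Suppose that a test on $m$ i.i.d.\ samples accepts every $Q$ with $\tv QP\le\psi$ and rejects every $Q\in\mathcal D$, each with probability at least $2/3$. Then, for some $n=O(\psi m^2\ln^2(2/\eps)/\eps^2)$, there is a map from samples $S\in\X^n$ to queries $h_S:\X\to[0,1]$ such that
\[
\E_{S\sim Q^{\otimes n}}\big[Q(h_S)-P(h_S)\big]\ge(1-\eps)\psi\qquad\text{for every }Q\in\mathcal D.
\]
For $\psi\le1/4$ and $\eps=1/2$, the order $\psi m^2$ cannot be improved in general.
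\end{theorem}

Here $Q(h)=\int h\,dQ$. This result is information-theoretic, and the map need not be efficient.

\subsection{Comparison to finite de Finetti theorems and contamination reductions}

Three earlier results are closest to Theorem~\ref{thm:main}.
\begin{enumerate}
\item \citet{DF} showed that $m$ out of $n$ exchangeable variables are within $m(m-1)/2n$ of a mixture of i.i.d.\ laws. Their $Q$ is the empirical distribution of the sample, which is at distance $1$ from any nonatomic $P$. It therefore gives no control of the radius. For small $\psi$, Theorem~\ref{thm:main} also reaches past their threshold $m\approx\sqrt n$.

\item The \emph{pinning} method takes $Q$ to be the law of one coordinate given several others, and so respects convex constraints \citep{BH,BBFS,BGK}. When the marginals are equal and $\psi_i\le\psi$ for all $i$, the bound of \citet{BGK} gives our conclusion with $n=O(m^2\log|\X|/\eps^2)$. They give complexity-theoretic evidence that the logarithm is needed for general linear constraints. We show that for total variation balls it can be replaced by $\psi$.

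\item \citet{BV} showed that subsampling reduces an adversary who edits a $\psi$ fraction of an i.i.d.\ sample to one who only contaminates the population, resolving a question of \citet{BLMT}. Their bound is $n=O(m^4\log^2|\X|/\eps^4)$, and they prove that a dependence on $\log|\X|$ is necessary for that adversary. A Gibbs-dependent sample with equal marginals can be coupled to an i.i.d.\ one with at most $\psi n$ edits in expectation. Theorem~\ref{thm:main} shows that these edits are much more benign than arbitrary ones.
\end{enumerate}

\subsection{Other related works}

Pinning also appears in \citet{Mon} and \citet{RT}. For infinite exchangeable sequences, passing from constraints on conditional laws to mixtures of products has been studied in the theory of imprecise probabilities \citep{Coz}. Our random marking of observations is a form of the splitting technique of \citet{Num}. Our lower bound uses the paired distributions of \citet{Pan}, and a quadratic separation for adaptive deletions appears in \citet{BV}. Theorem~\ref{thm:witness} is in the spirit of the dense model theorem \citep{RTTV} and of the reductions from learning to refutation of \citet{Vad} and \citet{KL}.

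\section{Preliminaries}

All conditional laws are regular, and all densities are chosen jointly measurable in the conditioning variables. Both are possible on standard Borel spaces. We write $fQ$ for the measure with density $f$ with respect to $Q$, and $|\alpha|$ for the total mass of a measure $\alpha$. The largest common minorant $P\wedge Q$ of two probability measures has mass $1-\tv PQ$.

\subsection{Preliminaries on the Hellinger distance}

For finite measures $\alpha,\beta$, define
\[
A(\alpha,\beta)=\int\sqrt{d\alpha\,d\beta},\qquad
H^2(\alpha,\beta)=\frac12\int\big(\sqrt{d\alpha}-\sqrt{d\beta}\big)^2=\frac{|\alpha|+|\beta|}{2}-A(\alpha,\beta).
\]
The function $H$ is a metric. Its square is jointly convex and does not increase under measurable maps. We have $(\sqrt{|\alpha|}-\sqrt{|\beta|})^2\le2H^2(\alpha,\beta)$, and $H^2(f\alpha,f\beta)$ is monotone in $f\ge0$. For probability measures and any event $E$,
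\begin{equation}\label{eq:basic}
H^2(\alpha,\beta)\le\tv\alpha\beta\le\sqrt2\,H(\alpha,\beta),\qquad \alpha(E)\le2\beta(E)+4H^2(\alpha,\beta).
\end{equation}
The following chain rule is known up to the value of the constant \citep{Jay,FHQR}. A proof is in Appendix~\ref{app:chain}.

\begin{lemma}\label{lem:chain}
Let $W,Z_1,\dots,Z_m$ be random variables and let $\rho$ be a probability measure. Let $\rho_j$ be the conditional law of $Z_j$ given a $\sigma$-field that contains $\sigma(W,Z_1,\dots,Z_{j-1})$. Then
\[
H^2\big(\Law(W,Z_1,\dots,Z_m),\ \Law(W)\otimes\rho^{\otimes m}\big)\le10\sum_{j=1}^m\E H^2(\rho_j,\rho).
\]
\end{lemma}

\subsection{Preliminaries on exchangeable sequences}\label{sec:exch}

For exchangeable $X_1,\dots,X_n$, a probability measure $P$, and $0\le t<n$, write
\[
\F_t=\sigma(X_1,\dots,X_t),\qquad Q_t=\Law(X_n\mid\F_t),\qquad \tau_t=\tv{Q_t}{P},\qquad \Phi_t=H^2(Q_t,P).
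\]
By exchangeability, $Q_t$ is the conditional law of every $X_i$ with $i>t$. The measures $Q_t$ form a martingale. By convexity, $\tau_t$ and $\Phi_t$ are submartingales, and $\Phi_t\le\tau_t$.

\section{Mixture Representations via Partial Pinning}

Pinning alone cannot prove Theorem~\ref{thm:main}. Draw independent Gaussian polynomials $p_0,\dots,p_n$ with $\deg p_j=j$. Let each observation be $0$ with probability $1-\psi$, and otherwise $(y,p_0(y),\dots,p_n(y))$ for a fresh uniform $y$. This measure has $\psi$-Gibbs dependence. However many observations are revealed, some polynomial has exactly one degree of freedom left, and the next two nonzero observations agree on it. So the remaining observations never become nearly independent.

We therefore decorrelate only the part of $Q_t$ that lies below $P$. Observations attributed to that part will be called \emph{clean}, and the others \emph{dirty}. The dirty observations may remain strongly dependent. However, contamination may be placed anywhere, so we can represent them by their own empirical distribution. Two things must be proved. The first is that the clean values and the dirty \emph{positions} are nearly i.i.d. The second is that they are nearly independent of the dirty \emph{values}.

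We use the notation of Section~\ref{sec:exch} and fix $\psi\in(0,1]$. Progress is measured by the potential
\[
V_t=\E\big[\Phi_t+\chi(\Phi_t)\big],\qquad\text{where}\quad\chi(x)=\big(\sqrt{x+\psi}-\sqrt\psi\big)^2 .
\]
On $[0,\infty)$ the function $\chi$ is convex and increasing, with $\chi(x)\le x$. Hence $V_t$ is nondecreasing and $0\le V_t\le2\E\tau_t$.

For a fixed time $t$, we define the following $\F_t$-measurable objects. Let $P=g^2Q_t+P_\perp$ be the Lebesgue decomposition of $P$ with respect to $Q_t$, with $g\ge0$. Put
\[
r=\max(\psi,\tau_t),\qquad c=\frac{1-r}{1-\tau_t}\min(1,g^2),\qquad G=\{\tau_t\le2\psi\},
\]
with $c=0$ if $r=1$. Since $\min(1,g^2)Q_t=Q_t\wedge P$, we have
\begin{equation}\label{eq:c}
0\le c\le\min(1,g),\qquad cQ_t\le P,\qquad Q_t(c)=1-r.
\end{equation}
Let $\kappa$ be the channel that keeps a point $x$ with probability $c(x)$ and otherwise replaces it by a new symbol $*$. Thus $\kappa R=cR+(1-R(c))\delta_*$. The first lemma shows that the potential controls the movement of the predictive law, as seen through $\kappa$.

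\begin{lemma}[Potential bound]\label{lem:potential}
For $t\le s<n$, we have $\E\big[\one_G\,H^2(\kappa Q_s,\kappa Q_t)\big]\le127\,(V_s-V_t)$.
\end{lemma}

\begin{proof}
Define
\[
D=H^2(gQ_s,gQ_t),\qquad D'=\big(\sqrt{\Phi_s+\psi}-\sqrt{\Phi_t+\psi}\big)^2,\qquad F=D+D'.
\]
We first bound $\E[\one_GF]$. The measure $P_\perp$ is carried by a $Q_t$-null set. By the martingale property, this set is almost surely $Q_s$-null as well. Hence
\[
A(gQ_s,gQ_t)=A(Q_s,g^2Q_t)=A(Q_s,P)=1-\Phi_s,\qquad Q_t(g)=A(Q_t,P)=1-\Phi_t.
\]
Substituting into the definition of $H^2$ gives
\begin{equation}\label{eq:identity}
Q_s(g)-Q_t(g)=2D-2(\Phi_s-\Phi_t).
\end{equation}
The left side has mean zero, so $\E D=\E[\Phi_s-\Phi_t]$. Next, a direct calculation gives
\[
\chi(\Phi_s)-\chi(\Phi_t)-\chi'(\Phi_t)(\Phi_s-\Phi_t)=\sqrt{\frac{\psi}{\Phi_t+\psi}}\;D'.
\]
The term $\chi'(\Phi_t)(\Phi_s-\Phi_t)$ has nonnegative mean, and on $G$ the square root is at least $1/\sqrt3$. Therefore
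\begin{equation}\label{eq:F}
\E[\one_GF]\le\sqrt3\,(V_s-V_t).
\end{equation}

Now work on $G$, and let $a=1-Q_s(c)$. Since $c\le g$,
\begin{equation}\label{eq:split}
H^2(\kappa Q_s,\kappa Q_t)=H^2(cQ_s,cQ_t)+\tfrac12(\sqrt a-\sqrt r)^2\le D+\tfrac12(\sqrt a-\sqrt r)^2 .
\end{equation}
Put $u=g-c$. Then $0\le u\le g$, so $(\sqrt{Q_s(u)}-\sqrt{Q_t(u)})^2\le2D$. Also $Q_t(u)=r-\Phi_t\le2\psi$. For $x,y\ge0$ and $\delta=|\sqrt y-\sqrt x|$ we have $|y-x|\le\delta^2+2\delta\sqrt x$. Using this twice,
\[
|Q_s(u)-Q_t(u)|\le2D+4\sqrt{\psi D},\qquad |\Phi_s-\Phi_t|\le D'+2\sqrt{3\psi D'}.
\]
Since $a-r=(Q_s-Q_t)(u)-(Q_s-Q_t)(g)$, identity \eqref{eq:identity} and Cauchy--Schwarz give
\[
|a-r|\le4D+2D'+4\sqrt{\psi D}+4\sqrt{3\psi D'}\le4F+8\sqrt{\psi F}.
\]
If $F\le\psi$, then $(\sqrt a-\sqrt r)^2\le(a-r)^2/r\le144F$, because $r\ge\psi$. If $F>\psi$, then $(\sqrt a-\sqrt r)^2\le|a-r|\le12F$. In both cases \eqref{eq:split} is at most $73F$, and \eqref{eq:F} completes the proof.
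\end{proof}

We now build the mixture. Theorems~\ref{thm:main} and~\ref{thm:witness} will both follow from the next statement.

\begin{theorem}[Conditional representation]\label{thm:core}
Let $X_1,\dots,X_n$ be exchangeable with $\E\tau_{n-1}\le\psi$. Suppose that $\psi m\ge1/2$ and $n\ge162m$. Then there are a deterministic time $t\le n/2$ and an $\F_t$-measurable law $\nu_t\in\Mix_m(P,\max(\psi,\tau_t))$ such that $\lambda_t=\Law(X_{t+1},\dots,X_{t+m}\mid\F_t)$ satisfies
\begin{equation}\label{eq:core}
\E\big[\one\{\tau_t\le2\psi\}\,H^2(\lambda_t,\nu_t)\big]\le C_0\frac{\psi m^2}{n}+44e^{-10\psi m},
\end{equation}
where $C_0$ is an absolute constant.
\end{theorem}

\begin{proof}
Let $K=80m$, $L=K+m\le n/2$ and $\zeta=e^{-10\psi m}$. The interval $[0,n/2]$ contains $\lfloor n/2L\rfloor\ge n/4L$ consecutive blocks of length $L$, and $V$ increases by at most $2\psi$ in total. So we can fix $t$ with $t+L\le n/2$ and $V_{t+L}-V_t\le8\psi L/n$. Let $r,c,\kappa,G$ be defined at this time, and set
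\[
\rho=\kappa Q_t=cQ_t+r\delta_*,\qquad \Delta=10\sum_{s=t}^{t+L-1}\E\big[H^2(\kappa Q_s,\rho)\mid\F_t\big].
\]
By Lemma~\ref{lem:potential},
\begin{equation}\label{eq:Delta}
\E[\one_G\Delta]\le10L\cdot127\cdot8\psi L/n=O(\psi m^2/n).
\end{equation}
From now on we condition on $\F_t$.

\emph{Step 1: the mixture.} Let $N=n-t\ge n/2$. For each $i\in[N]$, use fresh randomness to mark $X_{t+i}$ clean with probability $c(X_{t+i})$, and dirty otherwise. The marked observations are exchangeable. Let $Z_i=X_{t+i}$ if this observation is clean, and $Z_i=*$ otherwise. Let $d=(d_1,\dots,d_M)$ list the dirty values in order of appearance. Let $R$ be their empirical distribution, with $R=P$ if $M=0$. Define
\[
Q=cQ_t+rR,\qquad \nu_t=\E[Q^{\otimes m}\mid\F_t].
\]
By \eqref{eq:c}, $Q$ and $P$ have a common minorant of mass $1-r$. Hence $\nu_t\in\Mix_m(P,r)$. It remains to bound $H^2(\lambda_t,\nu_t)$ on $G$, where $\psi\le r\le2\psi$.

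\emph{Step 2: two windows.} Let $W$ be the list of dirty values among the first $K$ marked observations. It is a prefix of $d$, and we denote its length by $|W|$. Let $\vec Z=(Z_{K+1},\dots,Z_L)$, and let $\vec Z^\circ\sim\rho^{\otimes m}$ be independent of everything else. Given all earlier observations and marks, $Z_i$ has law $\kappa Q_{t+i-1}$. Two applications of Lemma~\ref{lem:chain} give
\begin{equation}\label{eq:windows}
H^2\big(\Law(Z_1,\dots,Z_L),\rho^{\otimes L}\big)\le\Delta,\qquad
H^2\big(\Law(W,\vec Z),\Law(W,\vec Z^\circ)\big)\le\Delta.
\end{equation}
Let $J$ and $J^\circ$ count the stars in $\vec Z$ and $\vec Z^\circ$. By Chernoff bounds, each of the events $\mathrm{Bin}(K,r)\le40rm$ and $\mathrm{Bin}(m,r)>40rm$ has probability at most $e^{-10rm}\le\zeta$. By \eqref{eq:basic} and the first bound in \eqref{eq:windows},
\begin{equation}\label{eq:counts}
\Pr[|W|\le40rm]\le2\zeta+4\Delta,\qquad \Pr[J>40rm]\le2\zeta+4\Delta,\qquad \Pr[J^\circ>40rm]\le\zeta.
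\end{equation}
By exchangeability, $\E[|W|\mid M]=KM/N$. If $M\le rN/4$ this is at most $20rm$, and Markov's inequality gives $\Pr[|W|\le40rm\mid M]\ge1/2$. Hence
\begin{equation}\label{eq:M}
\Pr[M\le rN/4]\le4\zeta+8\Delta.
\end{equation}

\emph{Step 3: exchanging the dirty values.} For $z\in(\X\cup\{*\})^m$ and a list $v$, let $\Fill(z,v)$ be obtained by replacing the $j$th star of $z$ with $v_j$, for every $j$. If $v$ is too short, $\Fill(z,v)$ is a failure symbol. We claim that
\begin{equation}\label{eq:swap}
\Law\big(\Fill(\vec Z,d)\big)=\lambda_t .
\end{equation}
Indeed, the observations $X_{t+K+1},\dots,X_{t+L}$ have law $\lambda_t$, and they equal $\Fill(\vec Z,(d_{|W|+1},\dots,d_M))$. Permuting the observations in the dirty positions leaves $Z_1,\dots,Z_N$ unchanged. So $d$ is exchangeable conditionally on $Z_1,\dots,Z_N$. This conditioning determines $\vec Z$, $|W|$, $J$ and $M$, and under it $(d_{|W|+1},\dots,d_{|W|+J})$ has the same law as $(d_1,\dots,d_J)$. This proves \eqref{eq:swap}.

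\emph{Step 4: hybrids.} Let $d^\circ$ be a list of $m$ i.i.d.\ draws from $R$, and consider the laws of
\[
\Fill(\vec Z,d),\qquad \Fill(\vec Z,W),\qquad \Fill(\vec Z^\circ,W),\qquad \Fill(\vec Z^\circ,d),\qquad \Fill(\vec Z^\circ,d^\circ).
\]
The first is $\lambda_t$ and the last is $\nu_t$. We bound $H^2$ between consecutive laws, using that it is at most the total variation distance.
\begin{itemize}
\item The first two variables agree unless $J>|W|$. By \eqref{eq:counts}, this costs at most $4\zeta+8\Delta$.
\item The second and third laws are within $\Delta$, by the second bound in \eqref{eq:windows}.
\item The third and fourth variables agree unless $J^\circ>|W|$. This costs at most $3\zeta+4\Delta$.
\item For the last pair, condition on $M\ge1$ and on $\vec Z^\circ$, and write $j=J^\circ$. If $j\le M$, then $(d_1,\dots,d_j)$ has the law of $j$ draws without replacement from $d$. These can be coupled to agree with draws with replacement, except with probability $j^2/M$. If $j>M$, that bound is trivial. As $rm\ge1/2$, we have $\E(J^\circ)^2\le rm+r^2m^2\le3r^2m^2$. By \eqref{eq:M}, the cost is at most
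\[
\Pr[M\le rN/4]+\frac{12r^2m^2}{rN}\le4\zeta+8\Delta+\frac{48\psi m^2}{n}.
\]
\end{itemize}
By the triangle inequality for $H$ and Cauchy--Schwarz, $H^2(\lambda_t,\nu_t)$ is at most four times the sum of these costs, which is $44\zeta+84\Delta+192\psi m^2/n$. Now integrate over $G$ and use \eqref{eq:Delta}.
\end{proof}

To deduce the main theorem we shuffle the sample. Some care is needed because Gibbs dependence only bounds an average over the coordinates.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $X\sim\mu$, let $I_1,\dots,I_n$ be an independent uniform ordering of $[n]$, and let $Y_j=X_{I_j}$. We apply the notation of Section~\ref{sec:exch} to the exchangeable sequence $Y$, with $P=\bar\mu$. Let $U=\{I_1,\dots,I_t\}$, and let $\mathcal H_t$ be generated by $I_1,\dots,I_t$ and $Y_1,\dots,Y_t$. Given $\mathcal H_t$, each later observation has law
\[
\widetilde Q_t=\frac1{n-t}\sum_{i\notin U}\mu_i(\cdot\mid X_U).
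\]
Convexity gives
\begin{equation}\label{eq:convex}
\tau_t\le\E\Big[\tv{\widetilde Q_t}{P}\Bigm|\F_t\Big],\qquad
\tv{\mu_i(\cdot\mid X_U)}{\mu_i}\le\E[\psi_i(X)\mid\mathcal H_t]\quad(i\notin U).
\end{equation}
Note that $\psi m\ge1/2$ and $44e^{-10\psi m}\le44\eps^2/1024$. So for large $C$, in both applications of Theorem~\ref{thm:core} below, the length condition holds and the right side of \eqref{eq:core} is at most $\eps^2/16$. Also $\E\lambda_t=\mu^{(m)}$.

\emph{Part 1.} Here $\mu_i=P$ for all $i$. By \eqref{eq:convex},
\[
\tau_t\le\E[\Psi_t\mid\F_t],\qquad\text{where}\quad\Psi_t=\frac1{n-t}\sum_{i\notin U}\psi_i(X).
\]
Given $X$, the variable $\Psi_t$ averages $n-t$ draws without replacement from numbers in $[0,1]$ whose mean is at most $\psi$. Its conditional mean is at most $\psi$, and its conditional variance is at most $\psi/(n-t)$. Hence $\E\tau_{n-1}\le\psi$, and
\begin{equation}\label{eq:excess}
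\E(\tau_t-\psi)_+\le\sqrt{2\psi/n}\qquad\text{for }t\le n/2 .
\end{equation}
Take $t$ and $\nu_t$ from Theorem~\ref{thm:core}. If $\psi_i\le\psi$ for all $i$, then $\tau_t\le\psi$ almost surely. In that case $\E\nu_t\in\Mix_m(P,\psi)$, and $H(\mu^{(m)},\E\nu_t)\le\eps/4$ by convexity.

In general, we modify $\nu_t$ to a law $\nu_t'\in\Mix_m(P,\psi)$. On $G$, replace each $Q$ in the mixture by $P+\frac\psi r(Q-P)$. This moves $Q$ by at most $r-\psi=(\tau_t-\psi)_+$, and so it moves $\nu_t$ by at most $m(\tau_t-\psi)_+$. Outside $G$, let $\nu'_t=P^{\otimes m}$, and note that there $1\le2m(\tau_t-\psi)_+$. By \eqref{eq:basic}, \eqref{eq:core} and \eqref{eq:excess},
\[
\tv{\mu^{(m)}}{\E\nu_t'}\le\E\big[\one_G\tv{\lambda_t}{\nu_t}\big]+2m\,\E(\tau_t-\psi)_+\le\frac{\sqrt2\,\eps}{4}+2m\sqrt{\frac{2\psi}{n}}\le\eps .
\]

\emph{Part 2.} The measure $\frac1n\sum_{i\notin U}\big(\mu_i(\cdot\mid X_U)\wedge\mu_i\big)$ lies below both $\widetilde Q_t$ and $P$. By \eqref{eq:convex}, its mass is at least $1-t/n-\psi$. Thus $\tau_t\le\psi+t/n$ almost surely. Apply Theorem~\ref{thm:core} to the first $n'=\lceil\eta n\rceil$ terms of $Y$, with parameter $\psi'=\min(1,\psi+\eta)$. We have $n'\ge C\psi'm^2/\eps^2$, and $\tau_t\le\psi'$ for all $t<n'$. Hence $\E\nu_t\in\Mix_m(P,\psi')$ and $H(\mu^{(m)},\E\nu_t)\le\eps/4$.
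\end{proof}

\subsection{Matching Negative Results}\label{sec:lower}

The obstruction is that every distribution close to uniform must produce certain coincidences, which a weakly dependent sample can avoid.

\begin{lemma}\label{lem:birthday}
Let $m\ge2$ and $\ell=\lfloor m/2\rfloor$. Let $y_1,\dots,y_N$ be distinct points, and let $z_1,\dots,z_N$ be distinct points. Suppose that $0\le p_a\le\min(Q(y_a),Q(z_a),2/m)$ for all $a$, and $\sum_ap_a\ge1/4$. Draw $m$ i.i.d.\ points from $Q$. Except with probability $\exp(-m^2/576N)$, there is an $a$ such that $y_a$ is among the first $\ell$ draws and $z_a$ is among the next $\ell$.
\end{lemma}

\begin{proof}
Let $\xi_a$ indicate that $y_a$ is among the first $\ell$ draws, so that $\E\xi_a\ge1-e^{-\ell p_a}$. The failure probability is at most $\E\exp(-\ell\sum_ap_a\xi_a)$. Multinomial counts are negatively associated, so the expectation of a product of nonnegative nonincreasing functions of distinct counts is at most the product of the expectations \citep{DR}. This bounds the failure probability by
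\[
\prod_a\Big(1-\big(1-e^{-\ell p_a}\big)^2\Big)\le\exp\Big(-\frac{\ell^2}{4}\sum_ap_a^2\Big)\le\exp\Big(-\frac{\ell^2}{64N}\Big).
\]
We used $1-e^{-x}\ge x/2$ on $[0,1]$, and then Cauchy--Schwarz. Finally, $\ell\ge m/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $P$ be uniform on $\X=[N]\times\{0,1\}$. For $\theta\in\{0,1\}^N$, let $P_\theta$ be uniform on $\{(a,\theta_a):a\in[N]\}$. Let $\mu=\E_\theta P_\theta^{\otimes n}$ with $\theta$ uniform. All marginals equal $P$. Conditioning on $n-1$ observations reveals fewer than $n$ bits of $\theta$, and each revealed bit moves mass $1/2N$ in the law of the remaining observation. Thus $\psi_i(x)\le n/2N$, where conditional laws on null events are taken to be $P$. We choose $N=\lceil n/2\psi\rceil\le n/\psi$.

Say that a sample has a \emph{conflict} if it contains both $(a,0)$ and $(a,1)$ for some $a$. Under $\mu$ there is never a conflict. On the other hand, let $\tv QP\le1/4$ and $p_a=\min(Q(a,0),Q(a,1),1/2N)$. Then
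\[
\sum_ap_a\ge\frac12-\sum_{x\in\X}(P(x)-Q(x))_+\ge\frac14 .
\]
So whenever $2\le m\le4N$, Lemma~\ref{lem:birthday} gives
\begin{equation}\label{eq:conflict}
Q^{\otimes m}(\text{no conflict})\le\exp(-m^2/576N).
\end{equation}
The same bound holds for every $\nu\in\Mix_m(P,1/4)$. By Cauchy--Schwarz, $A(\mu^{(m)},\nu)\le\sqrt{\nu(\text{no conflict})}$, which proves the first claim.

For the second claim, let $\mu$ be the point mass at $(1,2,\dots,n)$. Then $\bar\mu$ is uniform on $[n]$, and a subsample never contains a repetition. Apply Lemma~\ref{lem:birthday} with $N=n$, $y_a=z_a=a$ and $p_a=\min(Q(a),1/n)$, and conclude as before.
\end{proof}

The overhead $\psi m^2$ is not an artifact of subsampling. By \eqref{eq:conflict}, $O(\sqrt N)$ i.i.d.\ samples distinguish the family $\{P_\theta\}$ from every $\psi$-contamination of $P$. For $n\le2\psi N$, no algorithm can distinguish this family from $\psi$-Gibbs-dependent data with marginal $P$, because $\mu$ is such data.

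\begin{remark}[Conditioning on the past is not enough]
The theorem fails if $x^{-i}$ in the definition of $\psi_i$ is replaced by $x_1,\dots,x_{i-1}$. Fix $\psi\le1/4$. Let each observation be a fresh uniform number in $[0,1]$ with probability $1-\psi$, and otherwise the list of all numbers observed so far. The one-sided coefficient is at most $\psi$.

Let $E$ be the event that one of the $m$ subsampled entries is a list containing at least $0.6m$ of the others. Sort the entries by time. With probability tending to $1$ as $m\to\infty$, the first $90\%$ include $0.6m$ numbers and the last $10\%$ include a list. So $\mu^{(m)}(E)\to1$, uniformly in $n$. If $\tv{Q}{\bar\mu}\le1/2$, however, every finite set of numbers has $Q$-mass at most $1/2$. Hoeffding's inequality and a union bound then give $Q^{\otimes m}(E)\le me^{-m/50}$.
\end{remark}

\subsection{Application to Adaptive Data Analysis}\label{sec:ada}

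Call a real functional $q$ of distributions a \emph{Lipschitz query} if $|q(Q)-q(Q')|\le\tv Q{Q'}$ for all $Q,Q'$. Examples include statistical queries, the best achievable error of a class of classifiers, and the total variation distance from the population to a given statistical model. A mechanism is $(\alpha,\beta)$-accurate for $P$ if, against every analyst, with probability at least $1-\beta$ its answer to each query $q$ is within $\alpha$ of $q(P)$.

\begin{corollary}
Let $\mathbb M$ answer $k$ adaptively chosen queries from a class of Lipschitz queries. Suppose that for every $Q$, given $m$ i.i.d.\ samples from $Q$, it is $(\alpha,\beta)$-accurate for $Q$. Under the hypotheses of part~1 of Theorem~\ref{thm:main}, running $\mathbb M$ on a random subsample of size $m$ is $(\alpha+\psi,\beta+\eps)$-accurate for $\bar\mu$. Under those of part~2, it is $(\alpha+\psi+\eta,\beta+\eps)$-accurate.
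\end{corollary}

\begin{proof}
Fix the analyst. Replacing $\mu^{(m)}$ by the mixture from Theorem~\ref{thm:main} changes the failure probability by at most $\eps$. Under the mixture, condition on $Q$. With probability at least $1-\beta$, every query $q$ is answered within $\alpha$ of $q(Q)$. Finally, $|q(Q)-q(\bar\mu)|\le\tv{Q}{\bar\mu}$ for all $q$ at once.
\end{proof}

The coefficient of $\psi$ is optimal. For $\psi\le1/2$, the equal mixture of $\mathrm{Ber}(\frac12\pm\psi)^{\otimes n}$ has $\psi$-Gibbs dependence. On this measure, any mechanism that is $(\alpha,\beta)$-accurate on i.i.d.\ data misses the mean by at least $\psi-\alpha$ with probability at least $1-\beta$.

For statistical queries and constant $\psi$, the private mechanism of \citet{KSS} needs fewer samples than this reduction. What the corollary adds is that it covers every mechanism and a wider class of queries.

\section{Finding Distinguishing Queries via Tolerant Tests}

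We now use Theorem~\ref{thm:core} in the contrapositive. If no distinguishing query can be learned, then under some prior on $\mathcal D$ the predictive laws often stay near $P$. A short sample then often looks like a contamination of $P$, and the test must accept it.

\begin{proof}[Proof of Theorem~\ref{thm:witness}]
By a majority vote, we obtain a test with both error probabilities at most $\eps/4$ that uses $m'=O(m\ln(2/\eps))$ samples. Since $\psi m\ge1$, we may also take $\psi m'\ge\ln(4/\eps)$. Choose $n=O(\psi m'^2/\eps^2)$ so that $n\ge162m'$ and the right side of \eqref{eq:core}, with parameters $m'$ and $n+1$, is at most $\eps^2/64$.

Fix a finitely supported prior $\pi$ on $\mathcal D$. Draw $Q\sim\pi$, and then $X_1,\dots,X_{n+1}$ i.i.d.\ from $Q$. This sequence is exchangeable, and $Q_n$ is the posterior mean of $Q$ given $S=(X_1,\dots,X_n)$. Hence
\[
\max_{S\mapsto h_S}\E\big[Q(h_S)-P(h_S)\big]=\E\tv{Q_n}{P}=\E\tau_n .
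\]
We claim that $\E\tau_n\ge(1-\eps)\psi$. We may assume $\E\tau_n\le\psi$, so Theorem~\ref{thm:core} supplies $t$ and $\nu_t$. On the event $\tau_t\le\psi$ we have $\nu_t\in\Mix_{m'}(P,\psi)$, and so $\nu_t(\text{accept})\ge1-\eps/4$. The actual observations are accepted with probability at most $\eps/4$. Therefore
\[
\frac\eps4\ \ge\ \E\,\lambda_t(\text{accept})\ \ge\ \Pr[\tau_t\le\psi]-\frac\eps4-\E\big[\one\{\tau_t\le\psi\}\tv{\lambda_t}{\nu_t}\big]\ \ge\ \Pr[\tau_t\le\psi]-\frac\eps2 .
\]
It follows that $\E\tau_n\ge\E\tau_t\ge(1-3\eps/4)\psi$, as claimed.

The maps $S\mapsto h_S$ form the compact convex set $[0,1]^{\X^n\times\X}$, and the payoff is linear in the map and in $\pi$. By the minimax theorem, a single map achieves $(1-\eps)\psi$ against every $Q\in\mathcal D$.

For optimality, take $P$ and $\mathcal D=\{P_\theta\}$ from Section~\ref{sec:lower}, with $N$ large and $m=\lceil26\sqrt N\rceil$. By \eqref{eq:conflict}, accepting exactly when there is a conflict is a valid test for every $\psi\le1/4$. Under the uniform prior, $\tau_n\le n/2N$. So an expected advantage of $\psi/2$ requires $n\ge\psi N=\Omega(\psi m^2)$.
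\end{proof}

\appendix
\section{Deferred proof}

\subsection{Proof of Lemma~\ref{lem:chain}}\label{app:chain}

By convexity, we may assume that $\rho_j$ is the law of $Z_j$ given exactly $\mathcal G_{j-1}=\sigma(W,Z_1,\dots,Z_{j-1})$. Let $h_j=H^2(\rho_j,\rho)$ and $S=\sum_j\E h_j$. Let $f_j$ be the density, with respect to $\rho_j$, of the absolutely continuous part of $\rho$. Put $\Lambda_j=\prod_{i\le j}\sqrt{f_i(Z_i)}$, with $\Lambda_0=1$.

Then $\E[\Lambda_j\mid\mathcal G_{j-1}]=(1-h_j)\Lambda_{j-1}$, and $\Lambda_j^2$ is a supermartingale. The measure $\Lambda_m^2\Law(W,Z_1,\dots,Z_m)$ lies below $\Law(W)\otimes\rho^{\otimes m}$. So the squared Hellinger distance in the lemma is at most $1-\E\Lambda_m$.

Let $T$ be the first $j$ with $\Lambda_j>2$, and let $T=m$ if there is none. Then
\[
1-\E\Lambda_T=\sum_j\E\big[\one\{T\ge j\}\Lambda_{j-1}h_j\big]\le2S,\qquad
\E(\Lambda_T-1)^2\le2-2\E\Lambda_T\le4S .
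\]
If $\Lambda_T\le2$, then $\Lambda_m=\Lambda_T$. If $\Lambda_T>2$, then $\Lambda_T\le2(\Lambda_T-1)^2$. In both cases $\Lambda_m\ge\Lambda_T-2(\Lambda_T-1)^2$. Taking expectations gives $\E\Lambda_m\ge1-10S$. \qed

\end{document}
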